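# Flipping Signs: an Exact Test of the Multi-Axis Gaussian Graphical Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the Gaussian multi-Graphical Model (GmGM) of Andrew, Westhead and Cutillo can be checked on the one dataset it is fitted to. For a $d\times m$ matrix with $d\le m$, the model has more parameters than the matrix has entries, and its sufficient statistics determine the matrix up to $d$ signs. We show that these signs are enough. Randomizing them gives a finite-sample test that assumes nothing about the graphs. Aimed at any well-conditioned Gaussian alternative at Frobenius distance $\delta$ from the model, it has expected p-value at most $C\exp(-c\min\{d\delta^2/m,\,d\})$. For comparable axes, not knowing the graphs therefore costs only a constant factor in the detectable distance. For unequal axes, the factor $d/m$ is unavoidable in general. We obtain a rate-optimal test of whether two modalities share a graph, and a test that separates Kronecker sums from sparse Kronecker products using one matrix.

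## 1 INTRODUCTION

Multi-axis graphical models learn one conditional dependency graph per axis of a dataset, such as a graph of cells and a graph of genes. GmGM (Andrew et al., 2024) does this for several tensors at once, under two structural assumptions. The precision matrix of each tensor is a Kronecker sum, and tensors that share an axis share its graph.

It is natural to ask whether the data can refute these assumptions. There is usually one sample, and the fit uses nearly all of it. If $X=\sum_k s_ku_kv_k^T$ is a singular value decomposition, the Gram matrices $XX^T$ and $X^TX$ reveal every $s_k$, $\pm u_k$ and $\pm v_k$. Only the sign of each term is left over. A model check thus has $d$ bits with which to examine on the order of $d^2m^2$ directions of misspecification.

We prove that these bits are sensitive to every one of those directions, at the optimal rate when the axes are comparable.

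### 1.1 Notation

As in Andrew et al. (2024), $\gamma$ indexes modalities $\mathcal D^\gamma$ and $\ell$ indexes axes. Let $X_\ell$ be the matricizations $\mathrm{mat}_\ell[\mathcal D^\gamma]$, $\ell\in\gamma$, placed side by side. The effective Gram matrix is $S_\ell=X_\ell X_\ell^T$. When one axis is fixed, we write $X\in\mathbb R^{d\times m}$ for $X_\ell$, transposed if necessary so that $2\le d\le m$.

Precision matrices act on $d\times m$ matrices, with $(A\otimes B)X=AXB^T$ and $A\oplus B=A\otimes I+I\otimes B$. We put $q_\Gamma(X)=\langle X,\Gamma X\rangle$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

Let $\mathcal K$ be the space of symmetric Kronecker sums. If $X$ has precision $\Omega$, its **residual** $\Delta$ is the component of $\Omega$ orthogonal to $\mathcal K$. Thus $\|\Delta\|_F=\mathrm{dist}(\Omega,\mathcal K)$. We write $\Delta_\ell$ for the residual of $X_\ell$.

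## 2 PRIOR WORK

Kronecker-sum models were introduced by Kalaitzis et al. (2013) and extended to tensors by Greenewald et al. (2019). Competing structures include the Kronecker product (Zhou, 2014) and the squared sum (Wang et al., 2020). Andrew et al. (2024) added shared axes and showed that the maximum likelihood estimate has the eigenvectors of $S_\ell$. Later work gives an approximate edge test, calibrated at scalar precision matrices (Andrew et al., 2026a), and robustness to multiplicative noise (Andrew et al., 2026b). These papers take the structure as given.

The closest model check we know comes from neuroscience. Elsayed and Cunningham (2017) compare a tensor with surrogates that match its axis covariances approximately or in expectation. Their maximum-entropy surrogates are draws from a fitted Kronecker-sum Gaussian, which amounts to a parametric bootstrap. Randomizing coefficients in a *known* basis is also established, for Fourier phases (Theiler et al., 1992) and graph Fourier signs (Pirondini et al., 2016).

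Validity through conditioning on a sufficient statistic is classical (Lehmann and Romano, 2005; see also Barber and Janson, 2022). Lin et al. (2023) use it for graphical models with independent samples. Our validity argument is an instance of this principle. The main work here is the power analysis.

### 2.1 Unmet need

Tests of separability (Aston et al., 2017) and of equality of two networks (Xia et al., 2015) use independent replicates. Without replicates, Hoff (2016) found severe limits on detecting row dependence when column dependence is unrestricted.

Consider two modalities measured on the same people. To test whether they share a graph of people, we cannot permute columns between them, because columns are dependent. We cannot test their Gram matrices for equality either, because those differ even when the graph is shared. We know of no test with level and power guarantees in this setting.

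## 3 OUR CONTRIBUTIONS

We first characterize GmGM by a finite symmetry, which yields a test. We then bound the power of that test against every well-conditioned Gaussian alternative, and give matching lower bounds. Proofs are in the supplementary material.

### 3.1 The model

The null hypothesis is that the modalities are independent and

$$H_0:\qquad \mathrm{vec}[\mathcal D^\gamma]\sim\mathcal N\Big(0,\big(c_\gamma I+\textstyle\bigoplus_{\ell\in\gamma}\Psi_\ell\big)^{-1}\Big).$$

The parameters are arbitrary, subject to each precision matrix being positive definite. This hypothesis contains GmGM, and coincides with it when each modality has an axis of its own to absorb the scalar $c_\gamma$.

For $\varepsilon\in\{\pm1\}^d$, define the **flip**

$$X_\varepsilon=\sum_{k=1}^d\varepsilon_ks_ku_kv_k^T=U\,\mathrm{diag}[\varepsilon]\,U^TX,\qquad s_1>\dots>s_d.$$

In terms of the tensors, a flip reflects every modality containing axis $\ell$ along some of the eigenvectors of $S_\ell$.

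**Theorem 1 (Characterization).** *Let the modalities be independent, centered, nondegenerate Gaussian tensors.*

*(a) $H_0$ holds if and only if every flip on every axis preserves the law of the dataset.*

*(b) The squared Frobenius distance from the joint precision matrix to the linear space defined by $H_0$ is at most $\sum_\ell\|\Delta_\ell\|_F^2$.*

*(c) For a single matrix, a test $\phi$ rejects with probability exactly $\alpha$ throughout $H_0$ if and only if $2^{-d}\sum_\varepsilon\phi(X_\varepsilon)=\alpha$ almost everywhere.*

Part (b) lets us work one axis at a time. Part (c) says that, for a matrix, every test of exact size is a sign-flip test.

### 3.2 The algorithm

Choose a symmetric **direction** $\Gamma$, and define

$$p_\Gamma=2^{-d}\,\#\{\varepsilon:\ q_\Gamma(X_\varepsilon)\le q_\Gamma(X)\}.$$

Under $H_0$ we have $\mathbb P(p_\Gamma\le\alpha)\le\alpha$ for every $\alpha$. This remains true when $\Gamma$ is chosen using the effective Gram matrices. The Monte Carlo version is:

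1. Compute the eigenvectors $u_k$ of $XX^T$.
2. Compute $J_{kl}=\langle u_ku_k^TX,\ \Gamma(u_lu_l^TX)\rangle$.
3. Draw $M$ uniform sign vectors. Let $N$ count those with $\varepsilon^TJ\varepsilon\le\mathbf 1^TJ\mathbf 1$.
4. Return $(N+1)/(M+1)$.

The output is a valid p-value with mean at most $\mathbb Ep_\Gamma+1/(M+1)$. GmGM already performs Step 1, and each draw costs $O(d^2)$. For $\Gamma=A\otimes B$, Step 2 is the entrywise product $J=(U^TAU)\circ(U^TXBX^TU)$.

### 3.3 Power

**Theorem 2.** *Let $X$ be a centered Gaussian matrix with arbitrary precision $I\preceq\Omega\preceq\kappa I$. Let $\Gamma$ be deterministic with $\|\Gamma-\Delta\|\le1/(dm)$. There are $c,C>0$, depending only on $\kappa$, such that*

$$\mathbb E\,p_\Gamma\le C\exp\Big(-c\min\Big\{\frac dm\|\Delta\|_F^2,\ d\Big\}\Big).$$

Neither $\Omega$ nor $\Delta$ needs to be sparse. The p-value is unchanged by multiplying $\Gamma$ by a positive number or adding an element of $\mathcal K$. So the test needs the direction of the departure, but not its size or the graphs.

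If the direction is unknown, take a finite set $\mathcal F$ of candidates and reject when $\min_{\Gamma\in\mathcal F}p_\Gamma\le\alpha/|\mathcal F|$. This test has level $\alpha$. If some candidate satisfies the hypothesis of Theorem 2, Markov's inequality bounds its type II error by

$$\frac{C|\mathcal F|}{\alpha}\exp\Big(-c\min\Big\{\frac dm\|\Delta\|_F^2,\ d\Big\}\Big).\tag{1}$$

### 3.4 Optimality

**Theorem 3.**

*(a) Let the data be one matrix with $\Omega\succeq I$ and $\|\Delta\|\le1/2$. Every level-$\alpha$ test has power at most $\alpha+\|\Delta\|_F/2$. Every valid p-value has mean at least $\frac1{16}e^{-\|\Delta\|_F^2}$.*

*(b) Let $m\ge d$ be even and $0<\eta\le1/8$. There is an alternative consisting of two $d\times(m/2)$ modalities with a common row axis, with $I\preceq\Omega\preceq3I$ and $\frac dm\|\Delta\|_F^2\ge c\eta^2$, against which every level-$\alpha$ test has power at most $\alpha+C\eta$. These constants are absolute.*

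*(c) For one matrix, a test of size exactly $\alpha$ throughout $H_0$ has power at most $2^d\alpha$ against any nondegenerate Gaussian alternative.*

The bound in (a) holds even for a test that is told the nearest null distribution. When $m\asymp d$, the flip test therefore attains the optimal detection threshold in each individual direction. Part (b) shows that the factor $d/m$ cannot be improved uniformly, and part (c) explains the cap at $d$.

## 4 RESULTS

We apply the test to the two assumptions of GmGM.

### 4.1 Is the graph shared?

Take two independent modalities, each matricized to size $d\times(m/2)$, where $d\le m$. Their precisions are $\Psi^1\oplus B^1$ and $\Psi^2\oplus B^2$, both between $I$ and $\kappa I$. All four factors are unknown and may be dense. Suppose $D=\Psi^1-\Psi^2$ has zero diagonal and at most $s$ edges, where $s\ge1$.

**Corollary 1.** *If $s\log m\le cd$, there is a level-$\alpha$ flip test of $H_0$ whose type II error is at most $1/(\alpha m)$ whenever*

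$$\|D\|_F^2\ge C\,\frac{s\log m}{d}.$$

*Conversely, if $\kappa\ge3$ and $s\le d^{1/3}$, every level-$\alpha$ test has power at most $\alpha+o(1)$, as $d\to\infty$, against some such alternative with $\|D\|_F^2\ge c\,s\log d/m$.*

The two rates agree when $m\asymp d$. A single differing edge is then detected at strength $\sqrt{\log d/m}$. This is the rate of Xia et al. (2015), obtained here without independent samples, sparse graphs or asymptotic calibration.

For $s=1$, scale invariance leaves only $d(d-1)$ candidates. The statistics are the off-diagonal entries of $\pm(S^1-S^2)$, where $S^\gamma$ is the Gram matrix of modality $\gamma$. Their null means are unknown and generally nonzero, and the flips account for this automatically.

### 4.2 Sum or product?

Now let the data be one matrix with precision $A\otimes B$. Fix $L\ge1$. Assume that $d\le m\le Ld$, that $A,B\succeq I$, and that both have absolute row sums at most $L$. A product with a scalar factor is also a sum, so we require the traceless parts to satisfy $\|A_0\|_F^2\|B_0\|_F^2\ge dm/L$.

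We learn the direction with a variant of the estimator of Cai et al. (2011). Among symmetric matrices with absolute row sums at most $L^2$, let $\hat A$ minimize the largest absolute entry of $XX^T\hat A/m-I$. Define $\hat B$ likewise from $X^TX/d$. Both depend only on the Gram matrices, so the resulting test is valid.

**Corollary 2.** *With probability tending to one as $d\to\infty$, we have $p_{\hat A\otimes\hat B}\le2e^{-cd}$, where $c>0$ depends only on $L$.*

## 5 LIMITATIONS AND FUTURE WORK

The test must be aimed, by a list of candidates or by an estimate. For one matrix, some aiming is necessary. Averaging any alternative over rotations of both axes gives a flip-invariant law, so by Theorem 1(c) every test of exact size has average power $\alpha$ over those rotations.

Validity and Theorem 2 apply to tensors of any order, but our lower bounds concern matrix modalities. Higher-order tensors retain more than signs after conditioning, and may admit stronger tests.

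We assume mean zero, as GmGM does, so a rejection may also reflect a nonzero mean or non-normality. We have not optimized constants or run experiments.

## 6 CONCLUSION

The eigenvectors that GmGM computes for estimation also generate an exact symmetry of the model. That symmetry tests both the Kronecker-sum and shared-axis assumptions from one sample. For matrices with comparable axes, it detects departures of the same order as a test that knows the graphs.

---

# Supplementary Materials

Section B.1 proves Theorem 1. Sections B.2–B.5 prove Theorem 2: we interpolate between the law of $X$ and that of a flip, and bound the variance of their log-likelihood ratio from below along the path. Sections B.6 and B.7 prove Theorem 3 and the corollaries.

## A NOTATION

Constants $c,C>0$ may change between lines. They depend only on $\kappa$, or on $L$ in Corollary 2. The Euclidean norm of an array is $|\cdot|$. We put

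$$\rho^2=\frac dm\|\Delta\|_F^2.$$

Complete the right singular vectors to $V=(v_1,\dots,v_m)\in O(m)$. Lebesgue measure on $\mathbb R^{d\times m}$ is invariant under rotations on both sides. It is therefore the image of $\lambda(ds)\,dU\,dV$, where $\lambda$ is a measure on singular values and $dU,dV$ are Haar measures. We lift all densities to these coordinates.

Define $T_{ai,bj}=\langle u_av_i^T,\Delta(u_bv_j^T)\rangle$. Since $\Delta$ is symmetric and orthogonal to $\mathcal K$, its partial traces vanish. Hence

$$T_{ai,bj}=T_{bj,ai},\qquad\sum_aT_{ai,aj}=0,\qquad\sum_iT_{ai,bi}=0,\qquad|T|=\|\Delta\|_F.\tag{2}$$

## B PROOFS

### B.1 Characterization

*Proof of Theorem 1.* We begin with (b). On each axis, split matrices into scalar and traceless parts. The precision of modality $\gamma$ then decomposes orthogonally into a scalar, one main effect $\Psi^\gamma_\ell$ per axis, and interactions of two or more axes.

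The residual $\Delta_\ell$ consists of all interactions involving $\ell$, together with the deviations of the $\Psi_\ell^\gamma$ from their mean over $\gamma$, weighted by numbers of columns. Deleting all interactions and deviations leaves a precision of the form in $H_0$. The deleted terms are orthogonal, and each is counted at least once in $\sum_\ell\|\Delta_\ell\|_F^2$.

(a) A flip is the map $U\mapsto U\,\mathrm{diag}[\varepsilon]$, so it preserves Lebesgue measure. It fixes $S_\ell$. It fixes the other Gram matrices because it acts orthogonally on axis $\ell$. It also fixes the norm of each modality. The null density is a function of these quantities, so the null law is invariant. In particular, $X$ is uniform on its orbit given that orbit, which makes $p_\Gamma$ valid.

Conversely, invariance gives $q_\Omega(X_\varepsilon)=q_\Omega(X)$ almost everywhere, for every $\varepsilon$. The coefficient of $\varepsilon_1\varepsilon_2$ must therefore vanish. By continuity,

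$$\langle uv^T,\Omega(u'v'^T)\rangle=0\qquad\text{whenever }u\perp u'\text{ and }v\perp v'.$$

The matrices $uu'^T$ with $u\perp u'$ span the traceless matrices. So $\Omega$ is orthogonal to every Kronecker product of two traceless matrices, which means $\Delta_\ell=0$. This holds on every axis, and (b) gives $H_0$.

(c) The null is an exponential family whose natural parameter ranges over an open subset of $\mathcal K$. Its sufficient statistic $(XX^T,X^TX)$ is therefore complete (Lehmann and Romano, 2005, Theorem 4.3.1). Almost surely this statistic determines the flip orbit. The orbit average of $\phi$ is thus a function of the statistic, and it has the same null mean as $\phi$. Completeness gives the claim. ∎

### B.2 Singular values

**Lemma 1.** *There are constants $C_0,C_1$ such that, with $r=\min\{d,\lfloor m/C_0\rfloor\}$ and $d$ sufficiently large, the event*

$$\mathcal G=\{s_1^2\le C_1m,\ \ s_r^2\ge m/(2\kappa)\}$$

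*has probability at least $1-Ce^{-cm}$. Moreover, $\mathbb P(\|\Omega X\|^2>C_1m)\le e^{-8m}$.*

*Proof.* For unit $u,v$, both $u^TXv$ and $u^T(\Omega X)v$ are centered Gaussians of variance at most $\kappa$. A union bound over $1/4$-nets, with at most $9^{d+m}$ pairs, gives both upper bounds (Vershynin, 2018, Chapter 4).

Let $Y$ consist of the first $r$ rows of $X$. Then $\mathbb EYY^T\succeq(m/\kappa)I$. For unit $u$, the vector $Y^Tu$ has covariance at most $I_m$. By Bernstein's inequality, $|Y^Tu|^2$ lies within $m/(4\kappa)$ of its mean except with probability $2e^{-cm}$. For large $C_0$, a union bound over a net of size $9^r$ gives $\|YY^T-\mathbb EYY^T\|\le m/(2\kappa)$ with the stated probability. Finally, $s_r(X)\ge s_r(Y)$. ∎

Through Section B.5 we assume that $d$ exceeds a large constant. Then $\mathbb P(\mathcal G)\ge1/2$ and $r\ge cd$.

Call $\varepsilon$ **balanced** if each sign occurs at least $r/4$ times among its first $r$ entries. By Hoeffding's inequality, the unbalanced fraction is at most $2e^{-r/8}$.

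### B.3 Derivatives along rotations

Let $w_1,\dots,w_n$ be some of the columns of $U$, or some of the columns of $V$, so that $n\le m$. For $a\ne b$, let $\partial_{ab}$ differentiate along the rotation

$$\dot w_b=w_a,\qquad\dot w_a=-w_b,$$

with everything else fixed. For a vector-valued function $f$, put $\nabla f=m^{-1/2}(\partial_{ab}f)_{a<b}$. Its iterates are $\nabla^jf$.

**Lemma 2 (Linear functions).** *Let $z_1,\dots,z_n$ be vector-valued linear maps that do not change under these rotations. Put $z_{ab}=z_a(w_b)$, $f=\sum_az_{aa}$ and $\Lambda=|z|/\sqrt m$. Then*

$$|\nabla^jf|\le\sqrt2\,\Lambda\quad(j\ge1),\qquad|\nabla^2f|\ge\sqrt{(n-2)/m}\;\Lambda.$$

*Proof.* Let $E_{ab}=e_ae_b^T-e_be_a^T$. Then $\partial_{ab}z=zE_{ab}$, and every array $z$ satisfies $\sum_{a<b}|zE_{ab}|^2=(n-1)|z|^2$. Iterating gives $|\nabla^jz|\le|z|$. Since $\partial_{ab}f=z_{ba}-z_{ab}$, the upper bounds follow.

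For distinct $a,b,i$, we have $\partial_{ia}\partial_{ab}f=z_{bi}$. Also $\partial_{ab}^2f=-z_{aa}-z_{bb}$. Therefore

$$m^2|\nabla^2f|^2\ge(n-2)\sum_{b\ne i}|z_{bi}|^2+\sum_{a<b}|z_{aa}+z_{bb}|^2\ge(n-2)|z|^2.\qquad∎$$

**Lemma 3 (Bilinear functions).** *Let $\beta$ be a vector-valued bilinear map that does not change under these rotations. Put $\beta_{ab}=\beta(w_a,w_b)$, and assume $\sum_a\beta_{aa}=0$. Let $I_+,I_-$ be disjoint index sets, each of size at least $h\ge4$, and let $f=(\beta_{kl})_{k\in I_+,\,l\in I_-}$. Then*

$$|\nabla^jf|\le(4n/m)^{j/2}|\beta|,\qquad|\nabla^2f|\ge\frac h{2m}|\beta|.$$

*If also $I_+\cup I_-=\{1,\dots,n\}$ and $|\beta_{ab}|=|\beta_{ba}|$ for all $a,b$, then $|\nabla f|\ge\sqrt{h/(2m)}\,|\beta|$.*

*Proof.* The upper bounds follow as before from $\partial_{ab}\beta=\beta E_{ab}+E_{ab}^T\beta$.

For $a\notin\{k,l\}$ and $b\notin\{a,l\}$,

$$\partial_{ak}\beta_{kl}=\beta_{al},\qquad\partial_{bl}\partial_{ak}\beta_{kl}=\beta_{ab},\qquad\partial_{al}\partial_{ak}\beta_{kl}=\beta_{aa}-\beta_{ll}.$$

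Counting these components of $\nabla^2f$ gives

$$m^2|\nabla^2f|^2\ge(h-1)(h-2)\sum_{a\ne b}|\beta_{ab}|^2+(h-1)\sum_{l\in I_-}\sum_a|\beta_{aa}-\beta_{ll}|^2.$$

Since the trace vanishes, each inner sum in the last term is at least $\sum_a|\beta_{aa}|^2$. This proves the second-derivative bound.

For the last claim, we also use $\partial_{al}\beta_{kl}=\beta_{ka}$ and $\partial_{kl}\beta_{kl}=\beta_{kk}-\beta_{ll}$. Each ordered pair $a\ne b$ accounts for at least $h-1$ first derivatives. They equal $\beta_{ab}$ if $b\in I_-$, and $\beta_{ba}$ if $b\in I_+$. Thus

$$m|\nabla f|^2\ge(h-1)\sum_{a\ne b}|\beta_{ab}|^2+\sum_{k\in I_+,\,l\in I_-}|\beta_{kk}-\beta_{ll}|^2.$$

The Laplacian of the complete bipartite graph on $I_+,I_-$ has spectral gap at least $h$. So the last sum is at least $h\sum_a|\beta_{aa}|^2$. ∎

### B.4 Interpolating between a matrix and its flip

Fix a balanced $\varepsilon$. Write $X=X_++X_-$ and $X_\varepsilon=X_+-X_-$. Since $X_+X_-^T=0$ and $X_+^TX_-=0$, Kronecker sums contribute nothing to

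$$G:=\langle X_+,\Omega X_-\rangle=\langle X_+,\Delta X_-\rangle=\tfrac14\big(q_\Delta(X)-q_\Delta(X_\varepsilon)\big).$$

Let $\pi$ be the density of $X$ conditional on $\mathcal G$. The flipped density is $\pi_\varepsilon(X)=\pi(X_\varepsilon)=e^{2G}\pi(X)$. Define

$$\psi(t)=\log\int\pi^{1-t}\pi_\varepsilon^t,\qquad\pi_t=e^{-\psi(t)}\pi^{1-t}\pi_\varepsilon^t.$$

A subscript $t$ refers to the law $\pi_t$. We have $\psi(0)=0$, $\psi(t)=\psi(1-t)$ and $\psi''(t)=4\,\mathrm{Var}_t\,G$. So $\psi$ is minimized at $1/2$, and Taylor's formula gives

$$-\psi(1/2)=\int_0^{1/2}t\,\psi''(t)\,dt\ \ge\ \frac14\inf_{1/4\le t\le1/2}\mathrm{Var}_t\,G.\tag{3}$$

Put $H=1+(\|\Omega X\|^2+\|\Omega X_\varepsilon\|^2)/m$. On $\mathcal G$ we have $H\le Cd$, because $\|\Omega X\|\le\kappa\|X\|_F$ and likewise for $X_\varepsilon$. The next two lemmas concern any $t\in[1/4,1/2]$ for which

$$\mathbb P_t(H>C)\le4e^{-m}.\tag{4}$$

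**Lemma 4 (From derivatives to size).** *Assume (4). Let $f$ be smooth, and let $\Lambda$ satisfy $0\le\Lambda\le Cm\|\Delta\|_F$ and $\mathbb E_t\Lambda^2\ge c\rho^2$. Suppose that on $\mathcal G$,*

$$|\nabla^jf|\le C\Lambda\quad(j=1,2,3),\qquad|\nabla f|+|\nabla^2f|\ge c\Lambda.$$

*Then $\mathbb E_t|f|^2\ge c'\rho^2$, where $c'>0$ depends only on $\kappa$ and these constants.*

*Proof.* Each orbit of the rotations is a copy of $SO(n)$. Give it the bi-invariant metric in which the $E_{ab}$, $a<b$, are orthonormal. Its Ricci curvature is $(n-2)/2$, and the Hessian of a function $g$ is the symmetrization of $(\partial_{ab}\partial_{a'b'}g)$. The event $\mathcal G$ is constant on orbits. The conditional density on an orbit is proportional to $e^{-\Phi}$, where

$$\Phi=\tfrac{1-t}2\,q_\Omega(X)+\tfrac t2\,q_\Omega(X_\varepsilon).$$

A geodesic multiplies both $X$ and $X_\varepsilon$ on one side by $e^{\tau\omega}$, with $\omega$ skew-symmetric. For right multiplication,

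$$\frac{d^2}{d\tau^2}\Big|_{0}\tfrac12q_\Omega(Xe^{\tau\omega})=q_\Omega(X\omega)+\langle X\omega^2,\Omega X\rangle\le\big(\kappa\|X\|^2+\|X\|\,\|\Omega X\|\big)\|\omega\|_F^2.$$

Left multiplication and $X_\varepsilon$ are handled in the same way. Hence $\mathrm{Ric}+\mathrm{Hess}\,\Phi\preceq CHm$.

Let $\mathcal Lg=m^{-1}\sum_{a<b}(\partial_{ab}^2g-\partial_{ab}\Phi\,\partial_{ab}g)$. The integrated Bochner formula on a compact manifold (Bakry et al., 2014) states that

$$m^2\,\mathbb E(\mathcal Lg)^2=\mathbb E\big[|\mathrm{Hess}\,g|^2+(\mathrm{Ric}+\mathrm{Hess}\,\Phi)(\mathrm{grad}\,g,\mathrm{grad}\,g)\big].$$

Apply it to each component of $g$ on each orbit. With $\|\cdot\|_2$ denoting the norm in $L^2(\pi_t)$, integration by parts gives

$$\|\nabla g\|_2^2=-\mathbb E_t\langle g,\mathcal Lg\rangle\le\|g\|_2\big(\|\nabla^2g\|_2+C\|H^{1/2}\nabla g\|_2\big).\tag{5}$$

Let $R=\|\Lambda\|_2$. By (4), and because $R^2\ge c\|\Delta\|_F^2/m$,

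$$\mathbb E_t[H\Lambda^2]\le CR^2+Cdm^2e^{-m}\|\Delta\|_F^2\le CR^2.$$

Put $a_j=\|\nabla^jf\|_2$. Applying (5) to $g=f$ and to $g=\nabla f$ gives $a_1^2\le Ca_0R$ and $a_2^2\le Ca_1R$. Since $a_1+a_2\ge cR$, the second inequality forces $a_1\ge cR$. The first then forces $a_0\ge cR$. ∎

**Lemma 5 (Variance).** *Under (4), $\mathrm{Var}_t\,G\ge c\rho^2$.*

*Proof.* Extend $\varepsilon$ to length $m$ with alternating signs, and let $W_\pm\subset\{1,\dots,m\}$ be the two sign classes. Put $K_\pm=W_\pm\cap\{1,\dots,d\}$ and $I_\pm=W_\pm\cap\{1,\dots,r\}$. Then $|I_\pm|\ge cd$ and $|W_\pm|\ge cm$, and

$$G=\sum_{k\in K_+,\ l\in K_-}s_ks_l\,T_{kk,ll}.$$

We apply Lemma 4 four times, each time with a different set of rotations.

*Step 1: rotate $u_1,\dots,u_d$.* Let

$$f_1=(T_{ki,lj})_{k\in I_+,\ l\in I_-,\ i,j\le m},\qquad\Lambda_1=\rho.$$

By (2), Lemma 3 applies to $\beta_{ab}=(T_{ai,bj})_{i,j}$, with $|\beta|=\|\Delta\|_F$ and $|\beta_{ab}|=|\beta_{ba}|$. It gives $|\nabla^jf_1|\le8\rho$ for $j=1,2,3$.

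If $r=d$, the last claim of Lemma 3 gives $|\nabla f_1|\ge c\rho$. If $r<d$, then $m<C_0d$, and $|\nabla^2f_1|\ge c(d/m)\|\Delta\|_F\ge c\rho$. In both cases Lemma 4 gives $\mathbb E_t|f_1|^2\ge c\rho^2$.

*Step 2: rotate $v_1,\dots,v_m$.* Let

$$f_2=(T_{ki,lj})_{k\in I_+,\ l\in I_-,\ i\in W_+,\ j\in W_-},\qquad\Lambda_2=|f_1|\le\|\Delta\|_F.$$

Apply Lemma 3 to $\beta_{ij}=(T_{ki,lj})_{k\in I_+,\,l\in I_-}$, with index sets $W_\pm$. This array is traceless by (2), and its norm is $\Lambda_2$. Lemma 4 and Step 1 give $\mathbb E_t|f_2|^2\ge c\rho^2$.

*Step 3: rotate the $v_j$ with $j\in W_-$.* For $l,j\in W_-$, put

$$z_{lj}=\big(m^{-1/2}s_ks_lT_{ki,lj}\big)_{k\in K_+,\ i\in W_+},$$

with $z_{lj}=0$ when $l>d$. This is linear in $v_j$, and its other ingredients stay fixed. Let $f_3=\sum_lz_{ll}$ and $\Lambda_3=|z|/\sqrt m$. On $\mathcal G$,

$$|f_2|/(2\kappa)\le\Lambda_3\le C_1\|\Delta\|_F.$$

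Lemmas 2 and 4 give $\mathbb E_t|f_3|^2\ge c\rho^2$.

*Step 4: rotate the $v_i$ with $i\in W_+$.* For $k,i\in W_+$, put

$$z_{ki}=s_k\sum_{l\in K_-}s_lT_{ki,ll},$$

with $z_{ki}=0$ when $k>d$. This is linear in $v_i$, and $G=\sum_kz_{kk}$. Here $\Lambda_4=|z|/\sqrt m=|f_3|$, which is at most $Cm\|\Delta\|_F$ by Cauchy–Schwarz. Subtracting a constant does not change derivatives. Lemmas 2 and 4, with $f=G-\mathbb E_tG$, give the result. ∎

### B.5 The power bound

**Lemma 6.** *For every balanced $\varepsilon$,*

$$\mathbb E[e^G\mid\mathcal G]\le\exp(-c\min\{\rho^2,m\}).$$

*If $\|\Omega Y\|\le\kappa\|Y\|$ for every $d\times m$ matrix $Y$, the bound improves to $\exp(-c\rho^2)$.*

*Proof.* The left side equals $e^{\psi(1/2)}$. Under the extra hypothesis, $H$ is bounded by a constant on $\mathcal G$. So (4) holds, and Lemma 5 with (3) gives the second claim.

For the first claim we may assume $\psi(1/2)\ge-m$, and hence $\psi\ge-m$ on $[0,1]$. For $t\in[1/4,1/2]$ and any event $\mathcal E$, Hölder's inequality gives

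$$\mathbb P_t(\mathcal E)\le e^m\,\pi(\mathcal E)^{1-t}\pi_\varepsilon(\mathcal E)^t\le e^m\min\{\pi(\mathcal E),\pi_\varepsilon(\mathcal E)\}^{1/4}.$$

By Lemma 1, the event $\|\Omega X\|^2>C_1m$ has $\pi$-mass at most $2e^{-8m}$. The event $\|\Omega X_\varepsilon\|^2>C_1m$ has the same bound under $\pi_\varepsilon$. This proves (4), and Lemma 5 with (3) again applies. ∎

*Proof of Theorem 2.* For bounded $d$, enlarge $C$. Otherwise, note that on $\mathcal G$,

$$|q_\Gamma-q_\Delta|\le\|X\|_F^2/(dm)\le C_1$$

at $X$ and at every flip. So $q_\Gamma(X_\varepsilon)\le q_\Gamma(X)$ implies $G\ge-C_1/2$. Averaging over $\varepsilon$, and using Markov's inequality with Lemma 6,

$$\mathbb Ep_\Gamma\le\mathbb P(\mathcal G^c)+2e^{-r/8}+e^{C_1/2}\exp(-c\min\{\rho^2,m\}).$$

Since $r\ge cd$ and $m\ge d$, the theorem follows. ∎

### B.6 Lower bounds

We use two standard inequalities (Tsybakov, 2009, Chapter 2). Pinsker's inequality is $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. The Bretagnolle–Huber inequality says that the two errors of any test sum to at least $\frac12e^{-\mathrm{KL}}$.

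*Proof of Theorem 3.* (a) The precision $\Omega_0=\Omega-\Delta\succeq I/2$ satisfies $H_0$. The eigenvalues $\mu_i$ of $\Omega^{-1/2}\Omega_0\Omega^{-1/2}$ lie in $[1/2,3/2]$. The divergence from the alternative to this null is therefore

$$\mathrm{KL}=\tfrac12\sum_i(\mu_i-1-\log\mu_i)\le\tfrac12\|\Delta\|_F^2.$$

Pinsker's inequality gives the power bound. For a valid p-value, put $a=\frac14e^{-\mathrm{KL}}$. Bretagnolle–Huber gives $\mathbb P(p>a)\ge a$ under the alternative, so $\mathbb Ep\ge a^2$.

(b) Put $n=m/2$ and $\tau=\sqrt{\eta/d}\le1/4$. Let $\Psi^2$ be diagonal, with $\lfloor d/2\rfloor$ entries equal to 2 and the rest equal to 3. Put

$$\Sigma=(\Psi^2)^{-1},\qquad\Psi^1=\Psi^2-\tau(I+\tau\Sigma)^{-1}.$$

Let modality $\gamma$ have $n$ independent columns of precision $\Psi^\gamma$. The traceless part $D$ of $\Psi^1-\Psi^2$ satisfies $\|D\|_F^2\ge cd\tau^4$. The residual is

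$$\Delta=\tfrac12D\otimes\mathrm{diag}[I_n,-I_n],\qquad\text{so}\qquad\rho^2=\tfrac d4\|D\|_F^2.\tag{6}$$

Thus $\rho^2\ge c\eta^2$.

Let $g$ be the density of the second modality $Y$. Compare it with

$$\tilde g(Y)\propto e^{-\frac12\mathrm{tr}[\Psi^1YY^T]}\det(I+\tau YY^T/n)^{-n/2}.$$

If $Z$ is an $n\times n$ standard Gaussian matrix, the determinant factor equals $\mathbb E_Z\exp(-\frac\tau{2n}\|YZ\|_F^2)$. So $\tilde g$ is a mixture of Gaussians with precisions $\Psi^1\oplus(\tau ZZ^T/n)$. Together with the unchanged first modality, it is a mixture of null laws.

With $Q=(I+YY^T)^{-1}$, the second derivative of $\frac12\log\det(I+YY^T)$ in a direction $F$ is

$$\mathrm{tr}[QFF^T]-\tfrac12\|Q^{1/2}(FY^T+YF^T)Q^{1/2}\|_F^2\ge-2\|F\|_F^2.$$

After rescaling, the Hessian of $-\log\tilde g$ is at least $(7/4-2\tau)I\succeq I$. For such a density, the Bakry–Émery theorem (Bakry et al., 2014) gives

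$$\mathrm{KL}(g\,\|\,\tilde g)\le\tfrac12\mathbb E_g|\mathrm{grad}\log(g/\tilde g)|^2.$$

With $\hat\Sigma=YY^T/n$, this gradient is $\tau[(I+\tau\hat\Sigma)^{-1}-(I+\tau\Sigma)^{-1}]Y$. By the resolvent identity, its norm is at most $\tau^2\|\hat\Sigma-\Sigma\|_F\|Y\|$. Gaussian moment bounds give $\mathbb E\|\hat\Sigma-\Sigma\|_F^4\le Cd^4/n^2$ and $\mathbb E\|Y\|^4\le Cn^2$. By Cauchy–Schwarz, $\mathrm{KL}\le C\tau^4d^2=C\eta^2$.

A level-$\alpha$ test rejects a mixture of null laws with probability at most $\alpha$. Pinsker's inequality completes the proof.

(c) Theorem 1(c) gives $\phi\le2^d\alpha$ almost everywhere. ∎

### B.7 Applications

*Proof of Corollary 1.* The residual is given by (6). Every entry of $D$ is at most $2\kappa$ in absolute value. Round the entries to multiples of $1/(sdm)$, and let $\mathcal F$ consist of the residuals of all matrices obtainable in this way. Rounding changes $\Delta$ by at most $1/(dm)$ in operator norm, and $\log|\mathcal F|\le Cs\log m$. The upper bound follows from (1).

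For the lower bound, start from $\Psi^1=\Psi^2=2I$ and $B^1=B^2=0$. Form $s$ groups of $b=\lfloor d/(2s)\rfloor$ pairs of rows, with all pairs disjoint. Choose one pair uniformly from each group, and give it an edge of weight $\theta=\sqrt{c\log d/m}$ in $\Psi^2$. Then $\|D\|_F^2=2s\theta^2$.

Under the starting null, the likelihood ratios of different pairs are independent. Each has mean 1 and second moment at most $e^{Cm\theta^2}$, which is at most $d^{1/6}$ for small $c$. The mixture therefore satisfies

$$1+\chi^2\le(1+d^{1/6}/b)^s\le\exp(4d^{-1/6}).$$

Its total variation distance from the null tends to zero. So the average power over these alternatives is at most $\alpha+o(1)$. ∎

*Proof of Corollary 2.* Here $\kappa=L^2$, $\Delta=A_0\otimes B_0$ and $\rho^2\ge d^2/L$. Also $\|\Omega Y\|=\|AYB\|\le\kappa\|Y\|$, so the second part of Lemma 6 applies. By Markov's inequality and a union bound over at most $2^d$ sign vectors, with probability tending to one, $\mathcal G$ holds and

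$$q_\Omega(X_\varepsilon)-q_\Omega(X)\ge cd^2\qquad\text{for every balanced }\varepsilon.\tag{7}$$

Put $A'=(m/\mathrm{tr}B^{-1})A$ and $B'=(d/\mathrm{tr}A^{-1})B$. Both scalar factors lie in $[1,L]$. With $\hat\Sigma=XX^T/m$, we have $\mathbb E\hat\Sigma=A'^{-1}$.

Let $\zeta=\sqrt{\log d/d}$. By Bernstein's inequality, with probability tending to one, all entries of $\hat\Sigma-A'^{-1}$ are $O(\zeta)$. Since $A'$ is feasible, all entries of $\hat\Sigma\hat A-I$ are then $O(\zeta)$. The identity

$$\hat A-A'=A'\big[(A'^{-1}-\hat\Sigma)\hat A+(\hat\Sigma\hat A-I)\big]$$

and the bounded row sums show that all entries of $\hat A-A'$ are $O(\zeta)$. Using the row sums again gives $\|\hat A-A'\|_F^2\le Cd\zeta$ and $\|\hat A\|\le L^2$. The same bounds hold for $\hat B$.

On $\mathcal G$, every flip $Y$ of $X$ therefore satisfies

$$|q_{\hat A\otimes\hat B}(Y)-q_{A'\otimes B'}(Y)|\le C\sqrt d\,\|Y\|^2\big(\|\hat A-A'\|_F+\|\hat B-B'\|_F\big)=o(d^2).$$

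Since $A'\otimes B'$ is $\Omega$ times a scalar that is at least 1, (7) shows that no balanced $\varepsilon$ is counted in $p_{\hat A\otimes\hat B}$. Hence $p_{\hat A\otimes\hat B}\le2e^{-r/8}\le2e^{-cd}$. ∎
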